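\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\QED}{\hfill $\Box$}
\newcommand{\AtMost}{\textsc{cAutomatonAtMost}}
\newcommand{\AtLeast}{\textsc{cAutomatonAtLeast}}
\newcommand{\CostRegular}{\textsc{CostRegular}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}

\title{The Parallel Complexity of Atmost and Atleast Regular Counting
  with a Bounded Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  Rostering and sequencing models often bound the value that a counter
  automaton accumulates along $n$ variables.  Domain consistency for
  these \emph{atmost} and \emph{atleast} regular counting constraints
  is obtained by a dynamic program with $n$ dependent steps.  We show
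  that, for a fixed number $w$ of states, these steps can be replaced
  by $w-1$ rounds of constant depth, built from sums, minima, and
  products of partial permutations of the states.  Hence, for fixed
  $w$, domain consistency can be enforced in uniform $\NC^1$ and in
  logarithmic space, even for non-deterministic automata with binary,
  position-dependent increments.  We also classify the transition
  graphs of complete automata without unreachable states: feasibility
  for the class of automata on a given graph is $\TC^0$-complete if
  certain permutation groups of the graph are solvable, and
  $\NC^1$-complete otherwise.  Likewise, the iterated product of $w
  \times w$ min-plus matrices with binary entries is $\TC^0$-complete
  for $w \leq 4$ and $\NC^1$-complete for every fixed $w \geq 5$.  The
  underlying structure theorem for shortest paths also extends a rank
  theorem of Izhakian and Merlet from powers of one matrix to all
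  sufficiently long products.
\end{abstract}

\section{Introduction}

Many rules of a roster or a production plan can be checked by reading
a sequence of decisions once, with finite memory.  Constraint
programming exploits this by letting the modeller state such a rule as
an automaton, from which a propagator is derived~\cite{BCP,Pesant}.
Giving the automaton a counter lets it count occurrences of a pattern
or add up costs~\cite{BCP,DPR}.  Beldiceanu, Flener, Pearson, and Van
Hentenryck~\cite{BFPV} showed that an upper or lower bound on the final
counter value can be propagated to domain consistency by one forward
and one backward pass of dynamic programming.

This paper asks how much of that dynamic programming is necessary.
Its two ingredients are well understood on their own.  Adding $n$
numbers takes threshold circuits of constant depth~\cite{CSV}.
Running a finite automaton takes Boolean circuits of logarithmic
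depth, and threshold circuits of constant depth if its groups are
solvable~\cite{Barrington,BT}.  In the dynamic program, however, the
ingredients interact at every position: the accumulated costs select
the transitions, which in turn determine the next costs.  Similar
feedback can make a recurrence P-complete even on two numbers
(Section~\ref{sec:related}).  For a fixed number of states and binary
increments, the standard parallel method~\cite{LF} only gives Boolean
depth $O(\log^2 \lambda)$ on inputs of length $\lambda$.

Our main contribution is that, for a fixed number $w$ of states, the
two ingredients can be separated.  The number of alternations between
arithmetic and finite-state computation depends only on $w$, and not on
$n$ or on the increments.  This has the following consequences for
fixed $w$.
\begin{itemize}
\item Domain consistency for \emph{atmost} and \emph{atleast} regular
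  counting can be enforced in the optimal Boolean depth $O(\log
  \lambda)$, and also with $O(\log \lambda)$ bits of working memory
  (Theorem~\ref{thm:propagator}).  The automaton may be
  non-deterministic, and its binary increments may depend on the
  position, as in $\CostRegular$.
\item Constant depth suffices, with threshold gates, whenever the
  transition graph is \emph{solvable} in a sense defined below.  This
  covers every automaton whose strongly connected components have at
  most four states.  Every non-solvable graph of a complete automaton
  without unreachable states carries an $\NC^1$-hard constraint
  (Theorem~\ref{thm:dichotomy}).
\item The same upper bounds hold for every min-plus dynamic program
  with $w$ values per stage (Theorem~\ref{thm:product}), such as
  Viterbi decoding with integer scores.
\end{itemize}
The constants grow quickly with $w$, so these results locate the
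complexity of propagation and are not meant as a practical
implementation.

Section~\ref{sec:background} introduces the constraints, their graphs,
and the circuit classes.  Section~\ref{sec:propagator} proves the
structure theorem, derives the propagator, and determines its
complexity.  Section~\ref{sec:conclusion} gives extensions and
compares with earlier work.

\section{Background}
\label{sec:background}

\subsection{Counter Automata and Regular Counting Constraints}

Throughout, the set of states $Q = \{0,\dots,w-1\}$ is fixed.  A
\emph{counter automaton} $\Aut$ has an alphabet $\Sigma$, a set $\Delta
\subseteq Q \times \Sigma \times Q$ of transitions, a start state
$q_0$, and a set $F \subseteq Q$ of accepting states.  Taking
transition $(p,\ell,q)$ at position $i$ adds the integer
$c_i(p,\ell,q)$ to a counter that starts at $0$.

For a sequence $X = [x_1,\dots,x_n]$, the constraint
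$\AtMost(N,X,\Aut)$ holds if some accepting run on $X$ ends with a
counter value of at most $N$.  The constraint $\AtLeast(N,X,\Aut)$ asks
for at least $N$.  Negating $N$ and the increments exchanges the two,
so we give proofs for the first only.

The \emph{cDFAs} of~\cite{BFPV} are the counter automata that are
deterministic and complete, have $F=Q$, and have non-negative
increments that do not depend on~$i$.  Deterministic automata with
position-dependent increments give the inequality versions of
$\CostRegular$ with a three-dimensional cost matrix~\cite{DPR}.

An \emph{instance} consists of $\Aut$, the domains $\dom(x_i) \subseteq
\Sigma$, and $\overline{N} = \max(\dom(N))$, with all numbers in
binary.  To \emph{enforce domain consistency} is to report failure if
there is no solution, and otherwise to output the values of each $x_i$
that occur in a solution, together with the least attainable counter
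value.  The supported values of $N$ are those not below the latter.

\subsection{Transition Graphs and Their Groups}

Let $H$ be a directed graph on $Q$, possibly with loops.  An automaton
\emph{lies on} $H$ if $(p,q)$ is an arc of $H$ for each of its
transitions $(p,\ell,q)$.  Its \emph{transition graph} is the smallest
such $H$.

A \emph{move} is a partial injection $f$ of $Q$ such that $(p,f(p))$ is
an arc whenever $f(p)$ is defined.  One may think of pebbles on
distinct states that all follow an arc at the same time, without
colliding.  Let $M_H$ be the monoid generated by the moves, with
products read from left to right.  For $U \subseteq Q$, put a pebble on
each state of $U$ and consider the sequences of moves after which the
pebbles again occupy $U$.  The resulting permutations of $U$ form a
group $G_U$.  We call $H$ \emph{solvable} if every $G_U$ is solvable.

Every subgroup of $M_H$ is contained in some $G_U$.  Indeed, its
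neutral element is an idempotent partial injection, hence the identity
of some set $U$, and its members are then permutations of $U$ obtained
by moves.

\begin{example}
  A permutation in $G_U$ has finite order, so it keeps each pebble in
  its strongly connected component.  If all components have at most
  four states, then $G_U$ embeds in a power of $S_4$, and $H$ is
  solvable.

  The cDFA that counts occurrences of ``aaaaa'' over
  $\{\mathrm{a},\mathrm{b}\}$ has the states $0,\dots,4$ and the arcs
  $(i,\min(i+1,4))$ and $(i,0)$.  The permutations $(0\,1\,2\,3\,4)$
  and $(0\,1\,2\,3)(4)$ are moves.  They differ by a transposition and
  generate $S_5$, so this transition graph is not solvable.  \QED
\end{example}

\subsection{Trellises}

Matrices have entries in $\mathbb{R} \cup \{\infty\}$, and their rows
and columns are indexed by subsets of $Q$.  We write $B[U,U']$ for a
submatrix.  The \emph{min-plus product} is $(A \otimes B)(p,q) = \min_v
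(A(p,v) + B(v,q))$.

A \emph{trellis} consists of \emph{layers} $V_0,\dots,V_m \subseteq Q$
of \emph{nodes} and, for each \emph{step} $j \in [1,m]$, a matrix $B_j$
on $V_{j-1} \times V_j$.  Its \emph{width} is $\max_j |V_j|$.  A
\emph{path across} the interval $[a,b]$ is a sequence $v_a,\dots,v_b$,
with $v_j \in V_j$, whose \emph{cost} $\sum_{a<j\leq b}
B_j(v_{j-1},v_j)$ is finite.  The least cost of such a path from $p$ to
$q$ is the entry $D_{a,b}(p,q)$ of
\[
  D_{a,b} = B_{a+1} \otimes \cdots \otimes B_b ,
\]
where $D_{a,a}$ is $0$ on the diagonal and $\infty$ elsewhere.  A
\emph{geodesic} is a path of least cost between its two ends.  Subpaths
of geodesics are geodesics.  A trellis is \emph{generic} if distinct
paths across the same interval and with the same ends always have
distinct costs.

A square matrix $B$ on $U \times U'$ is \emph{non-singular} if the
minimum of $\sum_{p \in U} B(p,\mu(p))$ over the bijections $\mu \colon
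U \to U'$ is finite and is attained by exactly one bijection, the
\emph{optimal matching}.  This is the usual tropical
notion~\cite{IM}.  The empty matrix is non-singular.

Let $M$ be a monoid of partial injections of $Q$ that contains the
empty map.  A matrix is \emph{$M$-compatible} if the optimal matchings
of all its non-singular submatrices belong to $M$.  A trellis is
$M$-compatible if all its matrices are.  For instance, a matrix that is
finite only on arcs of $H$ is $M_H$-compatible.

\subsection{Circuits}

All circuit families have polynomial size and are
DLOGTIME-uniform~\cite{BIS}.  We use the class names for functions as
well as for languages.  The class $\AC^0$ allows constant depth and
Boolean gates of unbounded fan-in, and $\TC^0$ also allows majority
gates.  The class $\NC^1$ allows logarithmic depth and Boolean gates of
fan-in two.  We have $\AC^0 \subseteq \TC^0 \subseteq \NC^1$, and
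$\NC^1$ functions are computable in logarithmic space.  Hardness refers
to $\AC^0$ Turing reductions.  We use three known facts.
\begin{description}
\item[(F1)] The sum and the minimum of a list of binary integers are
  computable in $\TC^0$~\cite{CSV,BIS}.
\item[(F2)] The product of a list of elements of a fixed finite monoid
  is computable in $\NC^1$.  It is computable in $\TC^0$ if all
  subgroups of the monoid are solvable~\cite{BT,BIS,STT}.
\item[(F3)] In a fixed non-solvable finite group, deciding whether the
  product of a list is the identity is
  $\NC^1$-complete~\cite{Barrington,BIS}.
\end{description}

\section{The Propagator}
\label{sec:propagator}

\subsection{The Structure of Geodesics}

Let $\kappa = w^4 \cdot w!$.  Our first theorem says that once we know
which nodes the geodesics across an interval use, all but a bounded
number of their steps are determined locally.

\begin{theorem}\label{thm:structure}
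  Consider an interval $[a,b]$ of a generic trellis.  Let $\Gamma$ be
  the set of geodesics across $[a,b]$, and let $U_j$ be the set of
  their nodes in layer $j$.  With fewer than $\kappa$ exceptions, every
  step $j \in [a+1,b]$ has the following property: the matrix
  $B_j[U_{j-1},U_j]$ is square and non-singular, and every geodesic in
  $\Gamma$ follows its optimal matching.
\end{theorem}

\begin{proof}
  We may assume that $\Gamma$ is not empty.  By genericity, $|\Gamma|
  \leq w^2$.  Two geodesics that meet in two layers coincide between
  them, so the layers in which they meet form an interval.

  Each layer partitions $\Gamma$ according to the node visited.  Call
  step $j$ \emph{branching} if layers $j-1$ and $j$ give different
  partitions.  Some pair of geodesics then meets in exactly one of
  these two layers, and each pair does so at most twice.  Hence the
  number $e$ of branching steps is at most $w^2(w^2-1)$.  The other
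  steps form at most $e+1$ \emph{stretches} of consecutive steps.

  Fix a stretch, going from layer $c$ to layer $d$.  The partition is
  constant on $[c,d]$.  Pick representatives $P_1,\dots,P_\rho$ of its
  classes, where $\rho \leq w$.  For $j \in [c,d]$, the nodes
  $P_1(j),\dots,P_\rho(j)$ are distinct and make up $U_j$.  Call a step
  $j$ of the stretch \emph{bad} if some permutation $\pi_j \neq
  \mathrm{id}$ of $[1,\rho]$ satisfies
  \begin{equation}\label{eq:bad}
    \sum_{k=1}^{\rho} B_j\bigl(P_k(j-1),P_{\pi_j(k)}(j)\bigr)
    \;\leq\;
    \sum_{k=1}^{\rho} B_j\bigl(P_k(j-1),P_k(j)\bigr).
  \end{equation}
  A step of the stretch that is not bad has the stated property.  For
  such a step put $\pi_j = \mathrm{id}$, so that~\eqref{eq:bad} holds
  throughout the stretch.

  We claim that the stretch has fewer than $\rho!$ bad steps.  Define
  permutations by $\sigma_c = \mathrm{id}$ and $\sigma_j(k) =
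  \pi_j(\sigma_{j-1}(k))$.  If the claim fails, then $c$ and the bad
  steps are more than $\rho!$ indices, so two of them, $x<y$, satisfy
  $\sigma_x = \sigma_y$.  Step $y$ is bad.  Let
  \[
    R_k(j) = P_{\sigma_j(k)}(j)
    \qquad \text{for } k \in [1,\rho] \text{ and } j \in [x,y].
  \]
  By summing~\eqref{eq:bad}, the total cost of the $R_k$ is at most the
  total cost of the $P_k$ on $[x,y]$.  But $R_k$ has the same ends as
  the geodesic $P_{\sigma_x(k)}$ restricted to $[x,y]$, and so costs at
  least as much.  Equality thus holds for each $k$, and genericity
  makes the two paths equal.  Hence $\sigma_j = \sigma_x$ for all $j
  \in [x,y]$, which contradicts $\pi_y \neq \mathrm{id}$.

  The number of exceptions is therefore at most $e + (e+1)(w!-1) =
  (e+1)\,w! - 1$, which is less than $\kappa$.  \QED
\end{proof}

We shall replace several steps by their product, so we need
compatibility to survive multiplication.  The next lemma adapts a known
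property of non-singular products~\cite[Theorem~1.4]{IM} to
submatrices.

\begin{lemma}\label{lem:compatible}
  In an $M$-compatible trellis, $D_{a,b}$ is $M$-compatible for all
  $a<b$.
\end{lemma}

\begin{proof}
  Let $D_{a,b}[U,U']$ be non-singular, with optimal matching $\mu$.
  Choose a geodesic from each $p \in U$ to $\mu(p)$.  If two of them
  shared a node, then exchanging their tails would realise another
  bijection from $U$ to $U'$ at the same total cost.  So they are
  disjoint, and each step $j$ defines a bijection $\nu_j$ between their
  nodes in layers $j-1$ and $j$.  We have $\mu = \nu_{a+1} \cdots
  \nu_b$.

  Suppose that another bijection between the same two sets costs at
  most as much as $\nu_j$ in $B_j$.  Substituting it for $\nu_j$
  changes the product, since all factors are bijections, and does not
  increase the total cost.  This again contradicts non-singularity.
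  Hence each $\nu_j$ is the optimal matching of a non-singular
  submatrix of $B_j$, so $\nu_j \in M$ and $\mu \in M$.  \QED
\end{proof}

\subsection{Narrowing a Trellis}
\label{sec:round}

We do not know the sets $U_j$ of Theorem~\ref{thm:structure} in
advance.  However, if $U_j = V_j$ throughout an interval, then the
theorem leaves only polynomially many candidates for its geodesics.
Otherwise some node is useless, and deleting it narrows its layer.  The
following \emph{round} exploits this alternative on all intervals at
once.

The input is a generic $M$-compatible trellis of width at most $r$,
where $r \geq 2$, whose first and last layers have at most one node
each.
\begin{enumerate}
\item Let $\mu_j$ be the optimal matching of $B_j$ if $B_j$ is square
  and non-singular, and the empty map otherwise.  A path
  \emph{switches} at step $j$ unless $v_j = \mu_j(v_{j-1})$.
\item For all $a \leq b$, let $C_{a,b}(p,q)$ be the least cost of a
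  path from $p$ to $q$ across $[a,b]$ with at most $\kappa+1$ switches,
  or $\infty$ if there is none.
\item Call $[a,b]$ \emph{certified} if $C_{x,y} = C_{x,y-1} \otimes
  B_y$ whenever $a \leq x < y \leq b$.
\item Call a node $v$ of layer $j$ \emph{dead} if there is a certified
  interval $[a,b]$ containing $j$ for which no $p \in V_a$ and $q \in
  V_b$ satisfy
  \[
    C_{a,j}(p,v) + C_{j,b}(v,q) = C_{a,b}(p,q) < \infty .
  \]
  Let $L_j$ be the set of nodes of layer $j$ that are not dead.  Call
  layer $j$ \emph{narrow} if $|L_j| < r$.
\item Let $0 = j_0 < \dots < j_k = m$ be the narrow layers.  Output the
  trellis with the layers $L_{j_0},\dots,L_{j_k}$ and the matrices
  $C_{j_{i-1},j_i}[L_{j_{i-1}},L_{j_i}]$.
\end{enumerate}

\begin{example}
  Suppose that every step of an interval has the matrix
  $\left(\begin{smallmatrix} 0&2\\ 2&1 \end{smallmatrix}\right)$ on the
  nodes $0$ and $1$, and ignore tie-breaking.  Each $\mu_j$ is the
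  identity.  Across three steps, staying at node $1$ costs $3$ and is
  optimal, so every node lies on a geodesic.  Across five steps,
  staying there costs $5$, whereas switching to node $0$ and back costs
  $4$.  Node $1$ is then dead in the four inner layers.  \QED
\end{example}

The \emph{value} of a trellis is the least cost of a path from its
first layer to its last layer, or $\infty$ if there is none.

\begin{lemma}\label{lem:round}
  The output of a round is a generic $M$-compatible trellis of width at
  most $r-1$ with the same value as the input.
\end{lemma}

\begin{proof}
  We have $C_{x,x} = D_{x,x}$.  By induction on $y-x$, an interval is
  therefore certified iff $C_{x,y} = D_{x,y}$ on all its subintervals
  $[x,y]$.  So a node is dead iff it lies on no geodesic across some
  certified interval that contains its layer.

  Call an interval \emph{full} if every node of its layers lies on a
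  geodesic across it.  Subintervals of a full interval are full.  By
  Theorem~\ref{thm:structure}, a geodesic across a full interval has at
  most $\kappa-1$ switches.  The \emph{interior} of $[a,b]$ is
  $[a+1,b-1]$, and we count an empty interior as full.

  We first show that an interval $[a,b]$ with a full interior is
  certified.  Take a geodesic across a subinterval $[x,y]$.  Its part
  inside $[a+1,b-1]$, if any, is a geodesic across a full interval, and
  it has at most two further steps.  So it has at most $\kappa+1$
  switches, and $C_{x,y} = D_{x,y}$.

  Next, let $a<b$ be consecutive narrow layers.  We show that the
  interior of $[a,b]$ is full.  Otherwise it contains an
  inclusion-minimal interval $I$ that is not full.  The interior of $I$
  is full, so $I$ is certified.  As $I$ is not full, one of its layers
  has a dead node.  That layer is narrow and lies strictly between $a$
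  and $b$, a contradiction.

  Hence each output matrix is a submatrix of $D_{j_{i-1},j_i}$, and is
  $M$-compatible by Lemma~\ref{lem:compatible}.  Inserting geodesics
  expands every path of the output into a path of the input with the
  same cost and ends, and distinct paths have distinct expansions.  So
  the output is generic, and its value is at least that of the input.
  Conversely, a cheapest path across the input restricts to a geodesic
  across every interval.  It thus has no dead node, and gives a path of
  the same cost in the output.  The bound on the width holds by the
  definition of narrow layers.  \QED
\end{proof}

\begin{theorem}\label{thm:product}
  Fix $Q$ and $M$.  Given an $M$-compatible trellis whose finite
  entries are binary integers, the product $B_1 \otimes \cdots \otimes
  B_m$ can be computed by $\TC^0$ circuits with additional gates for
  multiplying a list of elements of $M$.  The product is therefore
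  computable in $\NC^1$, and in $\TC^0$ if all subgroups of $M$ are
  solvable.
\end{theorem}

\begin{proof}
  We treat the entries $(p,q)$ in parallel, so let $V_0 = \{p\}$ and
  $V_m = \{q\}$.  Replace each matrix by
  \begin{equation}\label{eq:perturb}
    B'_j(u,v) = \Lambda \cdot B_j(u,v) + 2^{w(m-j)} \cdot v ,
    \qquad \text{where } \Lambda = 2^{wm}.
  \end{equation}
  Along any path, the added terms sum to a number in $[0,\Lambda-1]$
  whose digits in base $2^w$ list the nodes entered.  So the new
  trellis is generic.  If its value is finite, then dividing it by
  $\Lambda$ gives the original value as the quotient and a cheapest
  path as the remainder.  Scaling a matrix and adding constants to its
  columns changes neither its non-singular submatrices nor their
  optimal matchings, so the new trellis is $M$-compatible.

  Apply the rounds $r = w,w-1,\dots,2$.  The end layers keep at most
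  one node each.  By Lemma~\ref{lem:round}, we obtain a trellis of
  width at most $1$ with the same value.  That value is $\infty$ if
  some layer is empty, and is the sum of the entries otherwise.

  It remains to implement one round in constant depth.  The circuit is
  built for the original length, and the current length is part of its
  data.  Every finite entry that arises is the cost of a path
  under~\eqref{eq:perturb}, and so has polynomially many bits.

  In item~1, each $\mu_j$ is found by comparing at most $w!$ sums, and
  it belongs to $M$.  One layer of the additional gates computes all
  products $\mu_{x+1} \cdots \mu_y$.

  In item~2, a path is described by its first node, a list of at most
  $\kappa+1$ steps, and the nodes entered at those steps; at every
  other step it follows $\mu_j$.  There are at most
  $w(mw+1)^{\kappa+1}$ descriptions per interval, and we process them
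  in parallel.  The node in layer $y$ is the image under $\mu_{x+1}
  \cdots \mu_y$ of the last node specified in a layer $x \leq y$.  We
  discard a description if a node is undefined or outside its layer, or
  if an entry used is infinite.  The costs of the others, and the
  minimum for each pair of ends, are computed by~(F1).

  Items~3 and~4 are constant-depth Boolean combinations of polynomially
  many sums and comparisons.  In item~5, the narrow layers are
  renumbered by counting.

  Each of these operations is indexed by a tuple of boundedly many
  positions and states, so the circuit is uniform.  The last claim
  follows from~(F2), as the circuit has constant depth.  \QED
\end{proof}

\subsection{Feasibility Test and Domain Consistency Filtering}

\begin{theorem}\label{thm:propagator}
  For every fixed number of states, domain consistency for
  $\AtMost$ and $\AtLeast$ can be enforced in $\NC^1$, and hence in
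  logarithmic space.  For automata that lie on a fixed solvable graph,
  it can be enforced in $\TC^0$.
\end{theorem}

\begin{proof}
  Let the automaton lie on $H$; for the first claim, let $H$ have all
  possible arcs.  Form the trellis with $V_0 = \dots = V_n = Q$ and
  \[
    B_i(p,q) = \min \{ c_i(p,\ell,q) \mid
      \ell \in \dom(x_i),\ (p,\ell,q) \in \Delta \}.
  \]
  It is $M_H$-compatible.  By Theorem~\ref{thm:product}, applied to all
  prefixes and suffixes in parallel, we obtain within the stated class
  the numbers
  \[
    f_i(q) = D_{0,i}(q_0,q)
    \qquad\text{and}\qquad
    g_i(q) = \min_{q' \in F} D_{i,n}(q,q').
  \]
  The filtering now follows~\cite[Theorems~1 and~2]{BFPV}.  The least
  attainable counter value is $g_0(q_0)$, so there is a solution iff
  $g_0(q_0) \leq \overline{N}$.  The parts of a run before and after a
  given transition can be chosen independently.  So $\ell \in
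  \dom(x_i)$ occurs in a solution iff some $(p,\ell,q) \in \Delta$
  satisfies
  \[
    f_{i-1}(p) + c_i(p,\ell,q) + g_i(q) \leq \overline{N}.
  \]
  These tests are in $\TC^0$ by~(F1).  \QED
\end{proof}

\subsection{Complexity}

The enumeration in a round gives a polynomial of large degree.  A
standard blocking argument makes the size almost linear in $n$.

\begin{corollary}
  Let $\beta$ bound the bit length of the numbers in an instance.  For
  fixed $w$ and $\varepsilon>0$, the circuits of
  Theorem~\ref{thm:propagator} can be chosen with $n^{1+\varepsilon}
  \cdot \mathrm{poly}(|\Sigma|,\beta)$ wires.
\end{corollary}

\begin{proof}
  Let the circuit of Theorem~\ref{thm:product} for $k$ matrices with
  $\gamma$-bit entries have $O((k\gamma)^c)$ wires.  Put $\delta =
  \varepsilon/(2c)$ and let $k \geq 2$ be a power of two of order
  $n^\delta$.  Place $B_1,\dots,B_n$ at the leaves of a balanced
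  $k$-ary tree, which has constant height and $O(n)$ vertices.  Level
  by level, compute at each vertex the product of its children, the
  product of its left siblings, and the product of its right siblings.
  The factors are $M_H$-compatible by Lemma~\ref{lem:compatible}, and
  their entries have $\beta + O(\log n)$ bits.  Each $D_{0,i}$ and
  $D_{i,n}$ is a product of a constant number of the matrices now
  available.  This takes $O(n\,k^c(\beta+\log n)^c)$ wires and
  increases the depth by a constant factor.  Forming the $B_i$ and
  filtering take $n \cdot \mathrm{poly}(|\Sigma|,\beta,\log n)$ wires.
  \QED
\end{proof}

We now show that solvability is exactly the right condition on the
graph, unless $\TC^0 = \NC^1$.

\begin{theorem}\label{thm:dichotomy}
  Let $H$ be a fixed graph in which every state is reachable from $q_0$
  and has an outgoing arc.  The feasibility of $\AtMost$ for automata
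  lying on $H$ is $\TC^0$-complete if $H$ is solvable, and
  $\NC^1$-complete otherwise.  Hardness holds with increments in
  $\{0,1\}$, both
  \begin{enumerate}
  \item for some fixed cDFA with transition graph $H$, and
  \item for every fixed complete deterministic automaton with
    transition graph $H$ and $F=Q$, when position-dependent increments
    are part of the instance.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Membership follows from Theorem~\ref{thm:propagator}.  For the first
  hardness claim, take a symbol $(f,e)$ for each function $f \colon Q
  \to Q$ that follows arcs of $H$ and each $e \colon Q \to \{0,1\}$.
  This symbol leads from $p$ to $f(p)$ with increment $e(p)$.  Since
  every state has an outgoing arc, this is a cDFA with transition graph
  $H$, and every move extends to such a function $f$.  Symbols with
  constant $e$ let the counter add up $n$ given bits.  So majority
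  reduces to feasibility, which gives $\TC^0$-hardness for every $H$.

  Now let $G_U$ be non-solvable, and let $G(t)$ be the set of its
  elements that can be obtained in exactly $t$ moves.  Repeating a
  non-empty sequence of moves gives some $t \geq 1$ with $\mathrm{id}
  \in G(t)$.  Then $G(t) \subseteq G(2t) \subseteq G(3t) \subseteq
  \cdots$.  The union $K$ of this chain is a group, and equals $G(t')$
  for some $t'$.  Let $z = t\,|G_U|$.  If $g$ and $h$ are obtained in
  $a$ and $b$ moves, then their commutator $g^{z-1}h^{z-1}gh$ is
  obtained in $z(a+b)$ moves.  So $K$ contains the commutator subgroup
  of $G_U$ and is not solvable.

  For each $g \in K$, fix a word $u_g$ of length $t'$, with zero
  increments, that acts as $g$ on $U$.  For each $p \in U$, fix a word
  $v_p$ with zero increments that leads from $q_0$ to $p$, and a symbol
  $\ell_p$ whose increment is $0$ at $p$ and $1$ elsewhere.  The
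  counter value of
  \[
    v_p\, u_{g_1} \cdots u_{g_k}\, \ell_p
  \]
  is $0$ iff $g_1 \cdots g_k$ fixes $p$.  So $|U|$ feasibility tests
  with singleton domains and $\overline{N}=0$ decide whether this
  product is the identity.  All the words $u_g$ have the same length,
  so the reduction is in $\AC^0$.  By~(F3), feasibility is
  $\NC^1$-hard.

  For the second claim, use full domains.  Increments that depend only
  on the position give $\TC^0$-hardness.  For $\NC^1$-hardness,
  simulate the symbol $(f,e)$ at position $i$ by setting
  $c_i(p,\ell,q)$ to $e(p)$ if $q = f(p)$, and to $1$ otherwise.  A run
  with counter value $0$ then exists iff the simulated word has counter
  value $0$.  \QED
\end{proof}

\begin{corollary}
  The iterated product of $w \times w$ min-plus matrices with binary
  integer or infinite entries is $\TC^0$-complete for $w \leq 4$, and
  $\NC^1$-complete for every fixed $w \geq 5$.
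\end{corollary}

\begin{proof}
  Let $H$ have all possible arcs, so that $G_U$ is the symmetric group
  on $U$.  Theorem~\ref{thm:product} gives membership.  Feasibility
  reduces to the product, so Theorem~\ref{thm:dichotomy} gives
  hardness.  \QED
\end{proof}

\subsection{The Exact Regular Counting Constraint}

Requiring the counter to equal $N$ makes feasibility NP-hard, already
for one state and binary increments~\cite[Theorem~3]{BFPV}.  One can
still run the \emph{atmost} and \emph{atleast} propagators to their
common fixpoint.  Theorem~\ref{thm:propagator} applies to each run, but
it is unlikely to extend to the fixpoint.

\begin{proposition}
  For one-state cDFAs with binary increments, given as input, it is
  P-hard under logarithmic-space reductions to decide whether the
  common fixpoint of the two propagators is a failure.
\end{proposition}

\begin{proof}
  Subset-Sum is P-complete when $a_i > \sum_{j<i} a_j$ for all
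  $i$~\cite{KR,GHR}.  Encode such an instance as in~\cite{BFPV}: each
  symbol is its own increment, $\dom(x_i) = \{0,a_i\}$, and $N$ is
  fixed to the target.  Suppose that $x_{i+1},\dots,x_n$ are fixed and
  leave a remainder $t$ of the target.  If $t < a_i$, then the
  \emph{atmost} propagator removes $a_i$ from $\dom(x_i)$.  Otherwise
  the \emph{atleast} propagator removes $0$.  So the fixpoint is a
  failure or a solution, and it is a failure iff the instance has no
  solution.  \QED
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a fixed number of states, propagating a bound on the counter of an
automaton reduces in constant depth to two simpler tasks: adding
numbers, and composing partial permutations of the states.

\subsection{Summary and Extensions}

The reduction places domain consistency for \emph{atmost} and
\emph{atleast} regular counting with a fixed number of states in
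$\NC^1$, and it identifies the transition graphs for which $\TC^0$
suffices.  The classification concerns all automata on a graph
together.  An individual cDFA may be easier than its graph suggests,
since Theorem~\ref{thm:product} can be applied with the smallest monoid
$M$ for which its finitely many matrices $B_i$ are $M$-compatible.

We record two consequences outside constraint programming.  The first
concerns optimisation on graphs of bounded pathwidth.

\begin{corollary}\label{cor:mso}
  Fix $k$ and a monadic second-order formula $\varphi(S)$.  Given a
  graph with binary integer vertex weights and a path decomposition of
  width at most $k$, the least weight of a vertex set $S$ satisfying
  $\varphi$ is computable in logarithmic space.
\end{corollary}

\begin{proof}
  Order each bag by vertex number.  Describe it by a symbol that
  records its edges, its overlap with the previous bag, and its
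  intersection with $S$.  The words describing a graph with a set $S$
  that satisfies $\varphi$ form a regular language that depends only on
  $k$ and $\varphi$~\cite{Courcelle}.  Let $\dom(x_i)$ fix everything
  about bag $i$ except its intersection with $S$, and charge each
  vertex of $S$ in the first bag that contains it.  This instance can
  be built in logarithmic space, and Theorem~\ref{thm:propagator} gives
  its least counter value.  \QED
\end{proof}

The second is algebraic.  The \emph{tropical rank} of a matrix is the
largest order of a non-singular submatrix.  The \emph{factor rank} of a
$w \times w$ matrix is the least $r$ such that it is the min-plus
product of a $w \times r$ and an $r \times w$ matrix.

\begin{corollary}\label{cor:rank}
  A product of at least $w^4 \cdot w!$ matrices of size $w \times w$,
  each of tropical rank at most $r$, has factor rank at most $r$.
\end{corollary}

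\begin{proof}
  View the $m$ factors as a trellis and apply~\eqref{eq:perturb} with a
  sufficiently large real $\Lambda$.  The new trellis is generic, the
  tropical ranks are unchanged, and its geodesics are geodesics of the
  original.  Theorem~\ref{thm:structure}, applied to $[0,m]$, gives a
  step $j$ that is not an exception, so $|U_j| \leq r$.  Every finite
  entry of the product is attained by a path through $U_j$.  Hence
  $D_{0,m} = D_{0,j}[Q,U_j] \otimes D_{j,m}[U_j,Q]$.  \QED
\end{proof}

\subsection{Related Work}
\label{sec:related}

At the level of \emph{propagation}, our filtering conditions are those
of~\cite{BFPV}, which are close to those for
$\CostRegular$~\cite{DPR}.  What changes is how the forward and
backward tables are obtained.  The propagator of~\cite{BFPV} fills them
in $n$ consecutive steps and stores $\Theta(n(w+|\Sigma|))$ numbers.
It remains the better choice on a sequential machine.  Arc consistency
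on general constraint networks is P-complete~\cite{Kasif}.

At the level of \emph{circuit complexity}, Theorem~\ref{thm:dichotomy}
is a min-plus counterpart of the results of Barrington and
Th\'erien~\cite{Barrington,BT} on finite monoids, which it uses.  For
small weights, logarithmic space was already known.  Elberfeld, Jakoby,
and Tantau~\cite{EJT} obtain it for monadic second-order optimisation
with unary weights, even on graphs of bounded treewidth.  Their method
tabulates the attainable costs, which is not possible for the binary
weights of Corollary~\ref{cor:mso}.  Allender and Mertz~\cite{AM} and
Allender, Krebs, and McKenzie~\cite{AKM} study the complexity of cost
register automata with fixed weights.  We know of no earlier $\NC^1$ or
logarithmic-space bound for min-plus products of arbitrary fixed
dimension with binary entries.  Nor do we know of an earlier
constant-depth bound in dimensions three and four, even with small
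entries.

Slightly richer recurrences are P-complete at bounded width.  This
happens if registers can be copied and added to each other~\cite{AKM}.
It also happens if both minima and maxima are allowed, since the update
$(u,v) \mapsto (\min(u,v)+c_i,\ \max(u,v))$ with binary $c_i$ performs
list scheduling on two machines~\cite{HM,GHR}.

At the level of \emph{technique}, the closest work is that of Izhakian
and Merlet~\cite{IM}.  They prove that the factor rank of $A^t$ is at
most the tropical rank of $A$ for $t \geq (w-1)^2+1$.  Following
Shitov~\cite{Shitov}, they derive semigroup identities by an induction
in which a matrix is either non-singular or gives way to smaller
matrices.  Our rounds use an alternative of the same kind.
Corollary~\ref{cor:rank} extends their theorem to unrelated factors,
with a larger threshold; certain structured inhomogeneous products were
treated in~\cite{KS}.  Counting the branchings of unique shortest paths
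is a standard tool for distance preservers~\cite{CE}, and the aim of a
decomposition of bounded height comes from Simon's factorisation
forests for finite semigroups~\cite{Simon}.  Maleki, Musuvathi, and
Mytkowicz~\cite{MMM} parallelise dynamic programs whose products
quickly reach rank one.  Theorem~\ref{thm:structure} describes what
happens when the rank does not drop, which is what a worst-case bound
requires.

\subsection{Future Work}

Several questions are left.  Can $\kappa$ be replaced by a polynomial
in $w$?  Which individual cDFAs have a propagator in $\TC^0$?  Is
domain consistency for \emph{exact} regular counting in $\NC^1$ for
every fixed cDFA?  Does Corollary~\ref{cor:mso} extend from path
decompositions to tree decompositions?

\begin{thebibliography}{99}

\bibitem{AKM} Allender, E., Krebs, A., McKenzie, P.: Better complexity
  bounds for cost register automata.  In: MFCS 2017.  LIPIcs, vol.~83,
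  article~24 (2017)

\bibitem{AM} Allender, E., Mertz, I.: Complexity of regular functions.
  J. Comput. Syst. Sci. 104, 5--16 (2019)

\bibitem{Barrington} Barrington, D.A.: Bounded-width polynomial-size
  branching programs recognize exactly those languages in $\NC^1$.
  J. Comput. Syst. Sci. 38(1), 150--164 (1989)

\bibitem{BIS} Barrington, D.A.M., Immerman, N., Straubing, H.: On
  uniformity within $\NC^1$.  J. Comput. Syst. Sci. 41(3), 274--306
  (1990)

\bibitem{BT} Barrington, D.A.M., Th\'erien, D.: Finite monoids and the
  fine structure of $\NC^1$.  J. ACM 35(4), 941--952 (1988)

\bibitem{BCP} Beldiceanu, N., Carlsson, M., Petit, T.: Deriving
  filtering algorithms from constraint checkers.  In: CP 2004.  LNCS,
  vol.~3258.  Springer (2004)

\bibitem{BFPV} Beldiceanu, N., Flener, P., Pearson, J., Van Hentenryck,
  P.: Propagating regular counting constraints.  arXiv:1309.7145 (2013)

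\bibitem{CSV} Chandra, A.K., Stockmeyer, L., Vishkin, U.: Constant
  depth reducibility.  SIAM J. Comput. 13(2), 423--439 (1984)

\bibitem{CE} Coppersmith, D., Elkin, M.: Sparse sourcewise and pairwise
  distance preservers.  SIAM J. Discrete Math. 20(2), 463--501 (2006)

\bibitem{Courcelle} Courcelle, B.: The monadic second-order logic of
  graphs~I: Recognizable sets of finite graphs.  Inf. Comput. 85(1),
  12--75 (1990)

\bibitem{DPR} Demassey, S., Pesant, G., Rousseau, L.M.: A cost-regular
  based hybrid column generation approach.  Constraints 11(4), 315--333
  (2006)

\bibitem{EJT} Elberfeld, M., Jakoby, A., Tantau, T.: Logspace versions
  of the theorems of Bodlaender and Courcelle.  In: FOCS 2010.  IEEE
  (2010)

\bibitem{GHR} Greenlaw, R., Hoover, H.J., Ruzzo, W.L.: Limits to
  Parallel Computation: P-Completeness Theory.  Oxford University Press
  (1995)

\bibitem{HM} Helmbold, D., Mayr, E.: Fast scheduling algorithms on
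  parallel computers.  In: Advances in Computing Research, vol.~4.  JAI
  Press (1987)

\bibitem{IM} Izhakian, Z., Merlet, G.: Semigroup identities of tropical
  matrices through matrix ranks.  arXiv:1806.11028 (2018)

\bibitem{KR} Karloff, H.J., Ruzzo, W.L.: The iterated mod problem.
  Inf. Comput. 80(3), 193--204 (1989)

\bibitem{Kasif} Kasif, S.: On the parallel complexity of discrete
  relaxation in constraint satisfaction networks.  Artif. Intell.
  45(3), 275--286 (1990)

\bibitem{KS} Kennedy-Cochran-Patrick, A., Sergeev, S.: Extending CSR
  decomposition to tropical inhomogeneous matrix products.
  arXiv:2009.07804 (2020)

\bibitem{LF} Ladner, R.E., Fischer, M.J.: Parallel prefix computation.
  J. ACM 27(4), 831--838 (1980)

\bibitem{MMM} Maleki, S., Musuvathi, M., Mytkowicz, T.: Parallelizing
  dynamic programming through rank convergence.  In: PPoPP 2014.  ACM
  (2014)

\bibitem{Pesant} Pesant, G.: A regular language membership constraint
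  for finite sequences of variables.  In: CP 2004.  LNCS, vol.~3258.
  Springer (2004)

\bibitem{Shitov} Shitov, Y.: A semigroup identity for tropical $3
  \times 3$ matrices.  Ars Math. Contemp. 14(1) (2018)

\bibitem{Simon} Simon, I.: Factorization forests of finite height.
  Theor. Comput. Sci. 72(1), 65--94 (1990)

\bibitem{STT} Straubing, H., Th\'erien, D., Thomas, W.: Regular
  languages defined with generalized quantifiers.  Inf. Comput. 118(2),
  289--301 (1995)

\end{thebibliography}

\end{document}
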